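\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On mass transportation with a maximum of affine functions as the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Monge--Kantorovich problem on the line with two uniform marginals and the convex cost $c=\max\{l_1,\ldots,l_n\}$, where the $l_i$ are affine. For the minimum of affine functions there is always a solution made of finitely many segments. We show that for the maximum this is true precisely when $n\le 3$. For $n=4$ we solve the problem with the cost $|y-\alpha x|+|x+\alpha y|$, $0<\alpha<1$: the value is $\sqrt{1-\alpha+\alpha^2}$, there is a self-similar optimal mapping, and the support of every solution has infinitely many connected components. Finally, for some fixed $n$ no algorithm can decide from the rational coefficients of the $l_i$ whether the value is zero.
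\end{abstract}

\section{Introduction}

Let $\lambda$ be the uniform distribution on $[-1,1]$ and let $\Pi$ be the set of probability measures on $[-1,1]^2$ with both marginals equal to $\lambda$. For a continuous function $c$, the Monge--Kantorovich problem (see \cite{V}) asks for the value
\begin{equation}\label{MK}
K(c)=\min_{\pi\in\Pi}\int c\,d\pi
\end{equation}
and for the plans $\pi$ that attain it, which we call solutions.

On the line this problem can often be solved completely. Submodular and supermodular costs have monotone solutions \cite{CSS}. Concave functions of the distance are treated in \cite{Mc}, and certain costs $h(x+y)$ in \cite{BISTT}. Kolesnikov and Lysenko \cite{KL} considered the minimum of $n$ affine functions. Under a non-degeneracy assumption they proved that every solution lives on at most $n$ rectangles, on each of which the cost is affine, so that the problem is finite-dimensional. Related reductions appear in \cite{MN} and \cite{CMNSY}.

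These results give one end of the range of $\int\min_i l_i\,d\pi$. We ask about the other end: \emph{is it also a finite-dimensional problem to maximize the expectation of a minimum of affine functions?} After a change of sign, this is problem (\ref{MK}) with
$$
c=\max\{l_1,\ldots,l_n\},\qquad l_i=a_ix+b_iy+c_i .
$$
One might expect a convex cost to be the easier one. The answer is as follows.
\begin{itemize}
\item[1)] For $n\le3$ there is a solution consisting of a bounded number of segments, and $K(c)$ is a semialgebraic function of the coefficients (Theorem \ref{three}, Remark \ref{semi}).
\item[2)] For $n=4$ there may be no solution with finitely many pieces. This happens for the $\ell^1$-norm rotated by any angle that is not a multiple of $\pi/4$ (Theorem \ref{four}).
\item[3)] For some fixed $n$ the equality $K(c)=0$ is undecidable (Theorem \ref{many}). So there is no effective reduction to a finite-dimensional problem with polynomial data, whatever its form.
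\end{itemize}

The behaviour in 2) is an analogue of Fuller's chattering phenomenon in optimal control \cite{ZB}. Self-similar solutions for simple costs are known in problems with three or more marginals \cite{DGN}, \cite{GKZ}. We have not found such an example for two marginals on the line and a polyhedral cost. The hardness results in \cite{AB} and \cite{TSK} let the number of marginals or the dimension grow. In 3) the dimension is one, the two marginals are fixed, and the cost is convex with a fixed number of pieces.

\section{Results}

\begin{definition}
A plan is called elementary of order $N$ if it is a convex combination of at most $N$ uniform distributions on segments.
\end{definition}

\begin{example}
In the setting of \cite[Theorem 2.7]{KL}, the diagonals of the rectangles carry an elementary solution of order $n$.
\end{example}

We begin with a lemma on continuous linear programs. Finiteness results of this type are well known (see \cite{LB}, \cite{W}). We prove the version that we need.

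\begin{lemma}\label{clp}
Let $w,e_1,\ldots,e_r\in\mathbb R^d$ and let $m_1,\ldots,m_r$ be affine functions on a compact interval. Call a Lipschitz mapping $G$ from this interval to $\mathbb R^d$ admissible if its coordinates are non-increasing and $\langle e_j,G\rangle\le m_j$ for all $j$. Suppose that $G$ maximizes $\int\langle w,G\rangle\,dt$ among admissible mappings with given values at the endpoints. Then some maximizer is piecewise affine with at most $2^{d+r}$ pieces.
\end{lemma}

\begin{proof}
Put $f=\langle w,G\rangle$. Replacing $G$ by its chord on a subinterval preserves admissibility. Hence $f$ cannot lie strictly below a chord, and so $f$ is concave.

To an interior point $t$ at which $G$ is differentiable assign the type $(S,Z)$, where
$$
S=\{j\colon\langle e_j,G(t)\rangle=m_j(t)\},\qquad Z=\{i\colon G_i'(t)=0\}.
$$
Note that $\langle e_j,G'(t)\rangle=m_j'$ for $j\in S$. Let the set $E$ of points of a given type have positive measure. Take $s,t\in E$ and put $z=G'(s)-G'(t)$. Then $\langle e_j,z\rangle=0$ for $j\in S$ and $z_i=0$ for $i\in Z$.

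Choose $\delta>0$, an interval $U$ and a set $E'\subset E\cap U$ of positive measure such that the constraints $j\notin S$ have slack at least $\delta$ on $U$, and $G_i'\le-\delta$ on $E'$ for $i\notin Z$. Split $E'$ into a left part $E_1$ and a right part $E_2$ of equal measure, and let $\chi\ge0$ be the primitive of $1_{E_1}-1_{E_2}$ that vanishes outside $U$. Both mappings $G\pm\varepsilon\chi z$ are admissible for small $\varepsilon$. Therefore $\langle w,z\rangle=0$, that is, $f'$ is constant on $E$.

Thus the concave function $f$ has at most $2^{d+r}$ affine pieces. It remains to replace $G$ by its chord on each of them.
\end{proof}

\begin{theorem}\label{three}
There is an absolute constant $N$ such that, for every cost $c=\max\{l_1,l_2,l_3\}$, problem (\ref{MK}) has an elementary solution of order $N$.
\end{theorem}

\begin{proof}
The set of elementary plans of order $N$ is weakly compact, and $K(c)$ is continuous in the coefficients. So we may assume that the $a_i$ are distinct, the $b_i$ are distinct, and the points $(a_i,b_i)$ are not collinear. If the $a_i$ and the $b_i$ are ordered in the same or in the opposite way, then $c$ is supermodular or submodular, and a diagonal of the square carries a solution \cite{CSS}.

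In the remaining cases move the origin to the point where $l_1=l_2=l_3$. The marginals become uniform on two intervals. After reflecting the axes, renumbering, and subtracting one of the affine functions, we have
$$
c=\max\{0,\ a_1x+b_1y,\ a_2x+b_2y\},\qquad 0<a_2<a_1,\quad 0<b_1<b_2 .
$$
Then $c=a_1x_++b_2y_+-r$, where
$$
r=\begin{cases}
\min\{(a_1-a_2)x,\ (b_2-b_1)y\},& x\ge0,\ y\ge0,\\
\min\{a_2|x|,\ b_2y\},& x\le0,\ y\ge0,\\
\min\{a_1x,\ b_1|y|\},& x\ge0,\ y\le0,\\
0,& x\le 0,\ y\le0.
\end{cases}
$$
We have to maximize $\int r\,d\pi$. The first three quadrants join the four half-axes into a path, not a cycle. Hence we can choose on each half-axis a positive multiple $\xi$ of $|x|$, or $\eta$ of $|y|$, so that $r=w_Q\min\{\xi,\eta\}$ on every quadrant $Q$, with constants $w_Q\ge0$.

For a half-axis $A$, let $M_A(t)$ be the marginal mass of the part of $A$ where the new coordinate exceeds $t$. For a plan $\pi$ put
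$$
G_Q(t)=\pi\bigl(Q\cap\{\min\{\xi,\eta\}>t\}\bigr),\qquad t\ge0 .
$$
These functions are non-negative, non-increasing and Lipschitz, and $\int r\,d\pi=\sum_Qw_Q\int_0^\infty G_Q\,dt$. If $Q,Q'$ are the quadrants adjacent to $A$, then
\begin{equation}\label{tails}
G_Q+G_{Q'}\le M_A,\quad\text{with equality at } t=0 .
\end{equation}

Conversely, let non-negative non-increasing Lipschitz functions $G_Q$ satisfy (\ref{tails}). Take as a probability space the disjoint union of the intervals $\Omega_Q=(0,G_Q(0))$, and set $\tau(\omega)=\sup\{t\colon G_Q(t)>\omega\}$ on $\Omega_Q$. On $\Omega_Q\cup\Omega_{Q'}$ the function $S=(G_Q+G_{Q'})(\tau)$ is distributed according to Lebesgue measure on $(0,M_A(0))$. Assign to $\omega\in\Omega_Q\cup\Omega_{Q'}$ the point of $A$ whose new coordinate is $\sup\{t\colon M_A(t)\ge S(\omega)\}$. By (\ref{tails}) this number is at least $\tau(\omega)$. We obtain random variables $X,Y$ with the required marginals and
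$$
\mathbb E\,r(X,Y)\ge\sum_Qw_Q\int_0^\infty G_Q\,dt .
$$
If the $G_Q$ have a bounded number of affine pieces, then so do $X$ and $Y$, and their joint law is elementary of bounded order.

It follows that the functions $G_Q$ of a solution maximize $\sum w_Q\int G_Q$ subject to (\ref{tails}). Each $M_A$ has at most two breakpoints. So there are at most eight bounded intervals on which all the $M_A$ are affine, and all of them vanish beyond these intervals. Apply Lemma \ref{clp} on each interval, and then the construction above.
\end{proof}

\begin{remark}\label{semi}
Elementary plans of order $N$ are parametrized by their weights and endpoints. The marginal conditions and the integral of $c$ are semialgebraic in these parameters and in the coefficients of $c$. By the Tarski--Seidenberg theorem, for $n\le3$ the value $K(c)$ is a semialgebraic function of the coefficients, defined over $\mathbb Q$. In particular, for rational coefficients the equality $K(c)=0$ is decidable.
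\end{remark}

With four affine functions the quadrants can join the half-axes into a cycle, and a turn around this cycle can change the scale. The cost in the next theorem is a multiple of a rotated $\ell^1$-norm, so it is a maximum of four linear functions.

\begin{theorem}\label{four}
Let $0<\alpha<1$ and
$$
c(x,y)=|y-\alpha x|+|x+\alpha y| .
$$
Let $\rho\in(0,1)$ be the root of $\alpha(1-\rho)^2=4(1-\alpha)^2\rho$. Define an odd mapping $T$ as follows: for $z=\rho^k$, $k=0,1,\ldots$, and $d=(1-\rho)z/2$,
$$
T(x)=\begin{cases}x-d,& z-d<x\le z,\\ -x-d,& \rho z<x\le z-d.\end{cases}
$$
Then
\begin{itemize}
\item[1)] $T$ is an optimal transportation, and $K(c)=\sqrt{1-\alpha+\alpha^2}$;
\item[2)] the support of every solution has infinitely many connected components. In particular, no solution is elementary.
\end{itemize}
\end{theorem}

\begin{proof}
The mapping $T$ permutes intervals isometrically, so it preserves $\lambda$. Put $(s,t)=(|x|,|y|)$ if $xy\ge0$, and $(s,t)=(|y|,|x|)$ otherwise. Then
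$$
c=(1+\alpha)(|x|+|y|)-2r,\qquad r=\min\{\alpha s,t\},
$$
and we have to maximize $\int r\,d\pi$. On the graph of $T$ we have $s=t+d$ and $\rho z<t\le z-d$.

Let $\kappa=\sqrt{\rho/\alpha}$. The equation for $\rho$ becomes
\begin{equation}\label{kappa}
\alpha\kappa^2+2(1-\alpha)\kappa=1 .
\end{equation}
Hence $\kappa<1$, $d=(1-\alpha)\kappa z$ and $\rho z<\alpha\kappa z<z-d<\kappa z<z$. Set $\varphi(0)=0$. For $z=\rho^k$, $k\in\mathbb Z$, and $v=\alpha\kappa z/2$, set
$$
\varphi(t)=\begin{cases}
t-v,&\rho z\le t\le\alpha\kappa z,\\
v,&\alpha\kappa z\le t\le\kappa z,\\
\alpha t-v,&\kappa z\le t\le z.
\end{cases}
$$
Continuity at the points $\rho^k$ is exactly (\ref{kappa}). The function $\varphi$ is non-decreasing, and $\varphi(\rho t)=\rho\varphi(t)$.

We claim that
$$
\Delta(t):=\varphi(t)+\varphi(t/\alpha)-t\ge0 .
$$
The intervals $[\alpha\kappa z,z/\kappa]$ cover $(0,\infty)$. On such an interval $\varphi$ has the successive slopes $0,\alpha,1$, so $\varphi(t)=\max\{v,\alpha t-v,t-v/\rho\}$. Let $t$ belong to it. If $t/\alpha\le z/\kappa$, then $\varphi(t)\ge v$ and $\varphi(t/\alpha)\ge t-v$. Otherwise $\varphi(t)\ge t-v/\rho$ and $\varphi(t/\alpha)\ge\varphi(z/\kappa)=v/\rho$. This proves the claim. Since $s\ge r/\alpha$ and $t\ge r$, we obtain
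\begin{equation}\label{cert}
\varphi(|x|)+\varphi(|y|)\ge r+\Delta(r)\ge r .
\end{equation}

On the graph of $T$ the two ends of (\ref{cert}) are equal. Indeed, if $t\le\alpha\kappa z$, then $r=t$, $\varphi(t)=t-v$ and $\varphi(s)=v$. If $t\ge\alpha\kappa z$, then $r=\alpha s$, $\varphi(t)=v$ and $\varphi(s)=\alpha s-v$. Hence $T$ is optimal. For the corresponding plan,
$$
\int r\,d\pi=2\sum_{k\ge0}\rho^{2k}\Bigl(\int_\rho^{\alpha\kappa}t\,dt+\int_\kappa^1\alpha s\,ds\Bigr)=\frac{\alpha-\rho}{1-\rho}.
$$
Therefore $K(c)=(1-\alpha)(1+\rho)/(1-\rho)$, and the equation for $\rho$ gives $K(c)^2=(1-\alpha)^2+\alpha$.

Now let $\pi$ be any solution. By (\ref{cert}) and continuity, $\Delta(r)=0$ on its support. The function $\Delta$ is not identically zero, because $\Delta'(t)\ge1/\alpha-1$ at almost every $t$ with $\varphi'(t/\alpha)=1$. Choose $r_0>0$ with $\Delta(r_0)>0$. By self-similarity, the continuous function $r$ omits all the values $r_0\rho^k$ on the support of $\pi$. On the other hand, $r$ takes arbitrarily small positive values there: the set $\{0<|x|<\varepsilon,\ y\ne0\}$ has positive mass, and $0<r<\varepsilon$ on it. This proves 2).
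\end{proof}

\begin{example}
If $X$ and $Y$ are uniform on $[-1,1]$, then $\mathbb E\,|2Y-X|+\mathbb E\,|2X+Y|\ge\sqrt3$. Equality is attained by an exchange of infinitely many intervals whose lengths decrease with ratio $2-\sqrt3$.
\end{example}

We now show that with more affine functions the successive scales of a solution can carry out a computation. It is convenient to work with the dual problem, in the following form.

\begin{definition}
Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,2]$ that vanish at $0$. A comparison functional is a function of a finite family $q=(q_i)$, $q_i\in\mathcal L$, that is a finite sum of terms
$$
w\int_0^2|q_i(x)-q_j(\theta x)|\,dx,\qquad w\int_0^2|q_i(x)-\kappa x|\,dx,\qquad\int_0^2\sigma(x)q_i(x)\,dx .
$$
Here $w>0$, $0<\theta\le1$, $0<|\kappa|\le1$, $\sigma$ is a step function, and all data are rational.
\end{definition}

Such a functional is convex and Lipschitz in the $L^1$-norm. It attains its minimum by the Arzel\`a--Ascoli theorem.

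\begin{lemma}\label{realize}
Given a comparison functional $\mathcal E$ and a rational number $E_0$, one can compute affine functions $l_1,\ldots,l_n$ with rational coefficients and a number $Z>0$ such that
$$
K\bigl(\max\{l_1,\ldots,l_n\}\bigr)=(E_0-\min\mathcal E)/Z .
$$
The number $n$ is bounded in terms of the numbers of functions, terms and steps in $\mathcal E$.
\end{lemma}

\begin{proof}
We first simplify $\mathcal E$. Add two functions $q_\pm$ and the term $W_0\int(q_--q_+)$, and replace $\kappa x$ by $q_{\sgn\kappa}(|\kappa|x)$. For large $W_0$ the minimum is attained with $q_\pm=\pm x$, and it changes by a known constant. Next, take two copies of every function and replace every term by the average of its two versions, letting the terms of the first kind join different copies. By convexity and symmetry the minimum does not change. So we may assume that
$$
\mathcal E(q)=\sum_ew_e\int_0^2|q_{i_e}(x)-q_{j_e}(\theta_ex)|\,dx+\sum_i\int_0^2\sigma_iq_i\,dx,\qquad i_e\ne j_e .
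$$
Fix a rational $W$ larger than the $L^1$-Lipschitz constant of $\mathcal E$ and than all $\sup|\sigma_i|$.

Consider a transportation problem whose sources and sinks are copies of $[0,2]$. For every $i$ there is a sink with the positive density
$$
m_i=W+\sigma_i+\sum_{e\colon i_e=i}w_e+\sum_{e\colon j_e=i}w_e\theta_e^{-1}1_{[0,2\theta_e]} .
$$
For every $e$ there is a source with density $2w_e$, linked to sink $i_e$ with ratio $1$ and to sink $j_e$ with ratio $\theta_e$. For every $i$ there is an extra source with density $W$, linked only to sink $i$, with ratio $1$. Along a link with ratio $\theta$, the reward for moving $x$ to $y$ is
$$
r(x,y)=(1+\theta)\min\{x,y/\theta\}.
$$
All other rewards are zero. Finally, add to each side an atom with zero rewards, whose mass is the total mass of the intervals on the other side. Both sides now have the same mass $Z$.

By Kantorovich duality \cite{V}, the maximal total reward $R$ is the infimum of the sum of the integrals of a source potential $\psi$ and a sink potential $\varphi$ with $\psi+\varphi\ge r$. By the choice of the atoms' masses, adding constants lets us assume that both potentials are non-negative and vanish at the atoms. Replace $\varphi$ by $\sup_x(r(x,\cdot)-\psi(x))$. On sink $i$ it then has the form $y+q_i(y)$, where $q_i$ is Lipschitz, $q_i'\ge-1$ and $q_i(0)=0$. On source $e$, writing $i,j,\theta$ for $i_e,j_e,\theta_e$, we have
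$$
\psi(x)\ge x-\min\{q_i(x),q_j(\theta x)\}=x+\tfrac12|q_i(x)-q_j(\theta x)|-\tfrac12\bigl(q_i(x)+q_j(\theta x)\bigr).
$$
On the extra source $i$ we have
$$
\psi(x)\ge\max_{y\le x}(y-q_i(y))=:x-\hat q_i(x),
$$
where $\hat q_i\in\mathcal L$ and $\hat q_i\le q_i$. Let $C$ be the integral of the coordinate over all source and sink intervals; it is rational. By the definition of $m_i$, the dual objective is at least
$$
C+\mathcal E(q)+W\sum_i\int(q_i-\hat q_i)\ge C+\mathcal E(\hat q).
$$
Conversely, let all $q_i$ belong to $\mathcal L$. Then $\hat q=q$, and along a link $r(x,y)-y-q_i(y)$ is maximal at $y=\theta x$. So the lower bounds for $\psi$, which are non-negative, define an admissible potential. Thus $R=C+\min\mathcal E$.

It remains to pass to the square. Divide $[-1,1]$ into intervals, one for each source and one for the atom, with lengths proportional to the masses. On each interval choose a continuous piecewise affine function $\xi$ that vanishes at the endpoints and takes $Z\lambda$ to the measure of that source. For this, run the quantile function up and then down; for the atom take $\xi=0$. Choose $\eta$ in the same way for the sinks. Let $\tilde r(x,y)$ be the reward between $\xi(x)$ and $\eta(y)$. Plans can be pushed forward and lifted along $(\xi,\eta)$, so $K(-\tilde r)=-R/Z$.

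The function $\tilde r$ vanishes on the boundary of each product of two of these intervals, so it is continuous. Let $x_a,y_b$ be all the breakpoints of $\xi,\eta$, including the division points. On each cell of the resulting grid, $-\tilde r$ is a maximum of at most two affine functions. Let $L$ be a rational Lipschitz constant of $\tilde r$. Across a grid line only the normal derivative of $\tilde r$ jumps, and by at most $2L$. Hence
$$
c=-\tilde r+L\sum_a|x-x_a|+L\sum_b|y-y_b|+\mathrm{const}
$$
is convex on the square, and so it is the maximum of its affine pieces. The added terms have a known rational integral, the same for all plans. A suitable constant gives the assertion.
\end{proof}

The next lemma writes a computation as the optimality conditions of a quadratic program. Simulation of machines by piecewise linear recurrences is standard \cite{SS}. The idea that arbitrary dynamics can be optimal in a convex problem goes back to \cite{BM}. Inequalities and positive and negative parts of vectors are understood coordinatewise.

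\begin{lemma}\label{machine}
There is a rational $d\times d$ matrix $B$ with $|B_{ij}|\le1/(10d)$ and the following property. From every $m\in\mathbb N$ one can compute a sequence of rational vectors $u_k\ge0$, $k\ge0$, such that $|u_k|\le9^{-k}|u_0|$ and
\begin{equation}\label{lcp}
v_k:=u_k-Bu_{k-1}-B^{\top}u_{k+1}\ge0,\qquad\langle v_k,u_k\rangle=0\qquad(k\ge1),
\end{equation}
and it is undecidable, given $m$, whether the first coordinates of all the $u_k$ vanish.
\end{lemma}

\begin{proof}
By \cite[Chapter 14]{Mi}, there is a machine with two counters for which halting from the counter values $(m,0)$ is undecidable. Each instruction either increments a counter, or tests a counter for zero, branches accordingly, and decrements it if it is positive. We let the halting state loop.

Describe a configuration by a vector $h\in\mathbb Z^{d_0}$ that lists the indicators $s_\ell$ of the states (the halting state first), the two counters, and the numbers $(s_\ell-a)_+$ for the states $\ell$ that test a counter $a$. The last number indicates that the machine is in state $\ell$ with $a=0$. The next indicators and counters are therefore linear functions of $h$. Hence the run satisfies $h_{k+1}=(Ah_k)_+$ for a fixed integer matrix $A$.

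Take a small $\varepsilon>0$ such that $1+\varepsilon$ is the square of a rational number. Multiply $A$ by a positive rational number so that $\|A\|^2<\varepsilon$. This only multiplies each $h_k$ by a positive factor. By diagonalization over $\mathbb Q$ and the four-square theorem, $\varepsilon I-A^\top A=C^\top C$ for a rational matrix $C$ with $4d_0$ rows. Put $d=10d_0$, let $J\colon\mathbb R^d\to\mathbb R^{d_0}$ select the first $d_0$ coordinates, and set
$$
M=\begin{pmatrix}A\\C\end{pmatrix},\qquad B_0=\begin{pmatrix}MJ\\-MJ\end{pmatrix},\qquad U_0=(h_0,0),\qquad U_{k+1}=(B_0U_k)_+ .
$$
Then $JU_k=h_k$ and $M^\top M=\varepsilon I$. Consequently $|U_{k+1}|=\sqrt\varepsilon\,|h_k|$ and $B_0^\top U_{k+1}=\varepsilon J^\top JU_k$. With the diagonal matrix $D=I+\varepsilon J^\top J$ we obtain
$$
DU_k-B_0U_{k-1}-B_0^\top U_{k+1}=(B_0U_{k-1})_- ,
$$
which is non-negative and orthogonal to $U_k$. It remains to take $u_k=D^{1/2}U_k$ and $B=D^{-1/2}B_0D^{-1/2}$. Since $\|B\|\le\sqrt{2\varepsilon}$ and $d$ does not depend on $\varepsilon$, the required bounds hold for small $\varepsilon$.
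\end{proof}

\begin{theorem}\label{many}
There is a number $n$ such that no algorithm decides, given affine functions $l_1,\ldots,l_n$ with rational coefficients, whether $K(\max\{l_1,\ldots,l_n\})=0$.
\end{theorem}

\begin{proof}
We construct a comparison functional whose minimizer is a family of zigzags, with $u_k$ recorded in the offsets of their segments at the scale $9^{-k}$.

Take $B,u_k,v_k$ from Lemma \ref{machine}. Multiplying the sequence by a rational number, we may assume that $|u_k|\le\delta9^{-k}$, where $\delta>0$ is a small constant independent of $m$. The indices $i,j$ run over $\pm1,\ldots,\pm d$. For $i>0$ let $u_{i,k},v_{i,k}$ be the coordinates of $u_k,v_k$, and put $u_{-i,k}=-u_{i,k}$, $v_{-i,k}=-v_{i,k}$. Let
$$
w_{ij}=\frac1{2d}+\frac{41}9\sgn(ij)\,B_{|j|,|i|}.
$$
These numbers are positive, and all row and column sums equal $1$. Doubling the indices to obtain positive weights is a device from \cite{Gr}. Let $\kappa$ run over $\pm\frac13,\pm\frac25$, with the weights $\beta_{\pm1/3}=\frac{52}{33}$ and $\beta_{\pm2/5}=\frac{127}{66}$. They are chosen so that
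\begin{equation}\label{beta}
\sum_\kappa\beta_\kappa=7,\qquad\sum_\kappa\frac{\beta_\kappa}{1-\kappa}=\frac{512}{63}.
\end{equation}

\emph{Step 1. The zigzags.} For $k\in\mathbb Z$ put $I_k=3^{-k}[\frac23,2]$ and $J_k=3^{-k}[1,\frac85]$. Define $P(0)=0$ and
$$
P(x)=(-1)^k(x-3^{-k}),\qquad x\in I_k .
$$
The function $P$ is continuous, and $P(x/3)=-P(x)/3$. Put $z=3^{-k}$. The functions $P(x)-P(x/8)$ and $P(x)-\kappa x$ are strictly monotone on $I_k$ and vanish at $\frac{64}{63}z$ and $z/(1-\kappa)$, respectively. Hence the only zero of $P(8x)-P(x)$ in $I_k$ is $\frac87z$. All these zeros are interior points of $I_k$, and at each of them the sign changes from $-(-1)^k$ to $(-1)^k$.

Let $\sigma(x)=-8\sgn(P(8x)-P(x))$ for $\frac14<x\le2$, let $\sigma=0$ elsewhere, and define
$$
\mathcal E_0(q)=\sum_{i,j}w_{ij}\int_0^2|q_i(x)-q_j(x/8)|\,dx+\sum_{i,\kappa}\beta_\kappa\int_0^2|q_i(x)-\kappa x|\,dx+\sum_i\int_0^2\sigma q_i\,dx .
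$$
Put $\eta_{i,2k}=u_{i,k}$ and $\eta_{i,2k+1}=0$. Let $p_i\in\mathcal L$ be the broken line formed by the lines $(-1)^k(x-3^{-k})+\eta_{i,k}$, $k\ge0$, with corners at the intersections of consecutive lines. It equals $P+\eta_{i,k}$ on $I_k$, except within $O(\delta z)$ of the endpoints. Since $u_k\ge0$, we have $p_i\ge p_{-i}$ for $i>0$.

\emph{Step 2. The first variation.} A subgradient of $\mathcal E_0$ at $p$ is given by
\begin{multline*}
g_i(x)=\sum_jw_{ij}\sgn\bigl(p_i(x)-p_j(x/8)\bigr)+\sum_\kappa\beta_\kappa\sgn\bigl(p_i(x)-\kappa x\bigr)\\
-8\cdot1_{\{x\le1/4\}}\sum_jw_{ji}\sgn\bigl(p_j(8x)-p_i(x)\bigr)+\sigma(x).
\end{multline*}
The zeros found in Step 1 are transversal and avoid the corners. So for small $\delta$ they persist and no new ones appear, uniformly in $k$ by self-similarity. Thus on $I_k$
\begin{equation}\label{g}
(-1)^kg_i(x)=\sum_jw_{ij}\sgn(x-s_{ij})+\sum_\kappa\beta_\kappa\sgn(x-s_{i\kappa})-8\sum_jw_{ji}\sgn(x-s'_{ij}),
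\end{equation}
where
$$
s_{ij}=\tfrac{64}{63}z-\tfrac87(\eta_{i,k}-\eta_{j,k+2}),\qquad s_{i\kappa}=\frac{z-\eta_{i,k}}{1-\kappa},\qquad s'_{ij}=\tfrac87z+\tfrac17(\eta_{i,k}-\eta_{j,k-2}).
$$
For $k=0,1$ the last point comes from $\sigma$ and is simply $\frac87z$.

The weights in (\ref{g}) add up to $1+7-8=0$. Hence $g_i$ vanishes near the endpoints of $I_k$, and the integral of (\ref{g}) over $I_k$ is $-2$ times the weighted sum of the switching points. By (\ref{beta}), the terms proportional to $z$ cancel:
\begin{equation}\label{balance}
\tfrac{64}{63}+\tfrac{512}{63}-8\cdot\tfrac87=0 .
\end{equation}
So the integral is zero for odd $k$. For $k\ge1$ the definition of $w_{ij}$ gives
\begin{equation}\label{force}
\int_{I_{2k}}g_i\,dx=\frac{1312}{63}u_{i,k}-\frac{16}7\sum_j\bigl(w_{ij}u_{j,k+1}+w_{ji}u_{j,k-1}\bigr)=\frac{1312}{63}v_{i,k}.
\end{equation}
Put $f_i=\int_{I_0}g_i\,dx$. These numbers are rational linear functions of $u_0,u_1$, and $f_{-i}=-f_i$.

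\emph{Step 3. Optimality.} Let $\chi_k=1_{J_k}/|J_k|$ and
$$
\mathcal E(q)=\mathcal E_0(q)+\sum_{i>0}\int_0^2(q_{-i}-q_i)_+\,dx-\sum_if_i\int_0^2\chi_0q_i\,dx .
$$
This is a comparison functional, because $2a_+=|a|+a$. Put $\vartheta_i=\frac{1312}{63}\sum_{k\ge1}v_{i,k}\chi_{2k}$. For $i>0$ and small $\delta$ we have $0\le\vartheta_i\le1$. By (\ref{lcp}), $p_i=p_{-i}$ wherever $\vartheta_i\ne0$. Hence
$$
(q_{-i}-q_i)_+\ge\vartheta_i(q_{-i}-q_i),
$$
with equality for $q=p$. It follows that $\tilde g_i=g_i-\vartheta_i-f_i\chi_0$ is a subgradient of $\mathcal E$ at $p$. By Step 2, its integral over every $I_k$ is zero. So $\Phi_i(x)=\int_0^x\tilde g_i$ vanishes near the endpoints of every $I_k$, and in particular near the corners of $p_i$.

We claim that $(-1)^k\Phi_i\ge0$ on $I_k$, with strict inequality on $J_k$. All the points $s'_{ij}$ lie in $J_k$. Hence (\ref{g}) is non-decreasing on both components of $I_k\setminus J_k$, so it is non-negative on the left one and non-positive on the right one. This gives the claim outside $J_k$. On $J_k$ we have
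$$
(-1)^k\Phi_i(x)=\bigl|x-\tfrac{64}{63}z\bigr|+\sum_\kappa\beta_\kappa\Bigl|x-\frac z{1-\kappa}\Bigr|-8\bigl|x-\tfrac87z\bigr|+O(\delta z).
$$
By (\ref{balance}) and the triangle inequality, the main term is non-negative. It is strictly positive, because $x$ lies strictly between the points $\frac57z$ and $\frac53z$ corresponding to $\kappa=\mp\frac25$. By compactness and scaling it is at least a fixed positive multiple of $z$. The claim follows for small $\delta$.

Integrating by parts, we obtain for every family $q$ in $\mathcal L$
\begin{equation}\label{opt}
\mathcal E(q)-\mathcal E(p)\ge\sum_i\int_0^2\tilde g_i(q_i-p_i)\,dx=\sum_{i,k}\int_{I_k}|\Phi_i|\bigl(1-(-1)^kq_i'\bigr)\,dx\ge0 .
\end{equation}
Thus $p$ is a minimizer. If $q$ is another one, then (\ref{opt}) shows that $q_i-p_i$ is constant on each $J_k$. Equality in the subgradient inequality for the term with $\kappa=\frac13$ forces $(q_i-x/3)(p_i-x/3)\ge0$. So $q_i=p_i$ at the point $s_{i,1/3}=\frac32z+O(\delta z)$, which lies in $J_k$. Therefore every minimizer coincides with $p$ on all the $J_k$.

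\emph{Step 4. The value.} Let $p^t$, $0\le t\le1$, be the zigzags with offsets $t\eta$, and let $g^t$ be the corresponding subgradient of $\mathcal E_0$. The computation in Step 2 shows that $g_i^t$ vanishes near the corners and that $\int_{I_k}g^t_i=t\int_{I_k}g_i$. By (\ref{force}) and (\ref{lcp}),
$$
\frac d{dt}\mathcal E_0(p^t)=\sum_{i,k}\eta_{i,k}\int_{I_k}g_i^t\,dx=t\sum_if_iu_{i,0}.
$$
Since $\sum_if_i=0$, we get
$$
E_0:=\min\mathcal E=\mathcal E_0(P,\ldots,P)-\frac12\sum_if_iu_{i,0}.
$$
The first term is rational: by self-similarity its integrals reduce to geometric series with ratio $1/9$. So $E_0$ is a rational number that can be computed from $m$.

Finally, let
$$
\mathcal E_1(q)=\mathcal E(q)+\int_0^2(q_1-q_{-1})_+\,dx .
$$
If all $u_{1,k}$ vanish, then $p_1=p_{-1}$ and $\min\mathcal E_1=E_0$. If $u_{1,k}>0$ for some $k$, then every minimizer of $\mathcal E$ satisfies $q_1-q_{-1}=2u_{1,k}$ on $J_{2k}$. Since the minimum of $\mathcal E_1$ is attained, in this case $\min\mathcal E_1>E_0$.

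Apply Lemma \ref{realize} to $\mathcal E_1$ and $E_0$. Only the coefficients $f_i$ of $\mathcal E_1$ depend on $m$, so the number of affine functions is bounded independently of $m$. Repeating some of them, we make it constant. The resulting cost satisfies $K(c)=0$ exactly when all $u_{1,k}$ vanish, and this is undecidable by Lemma \ref{machine}.
\end{proof}

\begin{remark}
For $n$ as in Theorem \ref{many}, the value $K(c)$ is not a semialgebraic function of the coefficients defined over $\mathbb Q$, in contrast with Remark \ref{semi} and with the case of a minimum. Theorems \ref{three} and \ref{four} give the exact threshold for the existence of elementary solutions. We have not determined the least $n$ for which semialgebraicity or decidability fails.
\end{remark}

\end{document}
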